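\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Fill}{\textsc{Fill}}

\title{A Direct Approximation Scheme for\\ Pre-emptive Carbon Aware Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The carbon cost of a computation depends on when and where it runs. Chen, Dabas, Khuller and Rivkin study jobs with release times, deadlines and arbitrary precedence constraints. Each job runs either preemptively on one edge server, under a piecewise-constant carbon rate, or instantaneously in the cloud, for a job-dependent fee. They obtain a fully polynomial-time approximation scheme for the total cost by a reduction to the scheme of Pruhs and Woeginger, which rests on a dynamic program of Lawler. We give a short, self-contained proof of the same theorem. It uses one greedy procedure and one recurrence with two cases, and it needs no network flows, exchange arguments or dummy jobs. The greedy procedure also leads to a short proof of their theorem that the problem without the cloud is solvable exactly in polynomial time.
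\end{abstract}

\section{Introduction}

Electricity is cleaner at some hours than at others. An edge server can therefore lower its emissions by postponing work, and it can pay a cloud provider to take work that cannot wait. Chen, Dabas, Khuller and Rivkin~\cite{CDKR} showed that, for a single preemptive server, these two decisions can be optimized together to within a factor $1+\varepsilon$. This paper gives a simpler proof of that result.

{\bf Why look for another proof?} The existing proof has several layers. It repairs precedence constraints by pairwise exchanges, uses integrality of minimum-cost flows, and encodes each time interval by logarithmically many dummy jobs. The resulting instance is passed to the approximation scheme of Pruhs and Woeginger~\cite{PW}, which calls Lawler's dynamic program~\cite{Lawler}. The hard decision, which jobs to outsource, is made inside those two citations.

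{\bf Informal Idea:} Cut time into slots. Take the jobs in deadline order and pour each into the earliest capacity it may use, gluing two slots together whenever a job overflows from one to the next. In a run of glued slots, only the last slot can have room. Later jobs therefore need to know just one number about the run, and a knapsack-style table can record the best value of that number for each budget.

\subsection{Problem Definition and Notations}

We use the model of~\cite{CDKR}. Job $j\in\{1,\ldots,n\}$ has a length $p_j>0$, a release time $r_j$, a deadline $d_j$ and an outsourcing cost $\kappa_j\geq0$. We write $i\prec j$ if $i$ is a proper ancestor of $j$ in a given directed acyclic graph. Times $0=\tau_0<\cdots<\tau_T=H$ divide the horizon into intervals, each with a constant nonnegative carbon rate.

A schedule runs a set $A$ of jobs on one unit-speed server with free preemption. Each other job runs in the cloud, which has unlimited capacity, at a single instant. Let $S_j$ and $C_j$ be the start and completion times of $j$, so that $S_j=C_j$ for $j\notin A$. The schedule is \emph{feasible} if $r_j\leq S_j\leq C_j\leq d_j$ for all $j$, and $C_i\leq S_j$ whenever $i\prec j$. Its cost is $\sum_{j\notin A}\kappa_j$ plus the integral of the carbon rate over the server's busy time. The \emph{cloud-outsourcing problem} asks for a cheapest feasible schedule, whose cost we call $\OPT$. The \emph{edge-only problem} adds the requirement that $A$ contain every job.

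The data are rational numbers written in binary, and we may assume that they are integers. Indeed, if $Q$ is a common denominator, multiply times, lengths and rates by $Q$ and outsourcing costs by $Q^2$.

\begin{defn}[Effective windows]
Let $R_j=\max_{i\preceq j}r_i$ and $D_j=\min_{k\succeq j}d_k$.
\end{defn}

Any feasible schedule executes $j$ within $[R_j,D_j]$. If some $R_j>D_j$ we report infeasibility, so assume from now on that $R_j\leq D_j$ for all $j$. Note that $i\prec j$ implies $R_i\leq R_j$ and $D_i\leq D_j$. Number the jobs so that $D_1\leq\cdots\leq D_n$, breaking ties in topological order. Then $i\prec j$ also implies $i<j$.

\begin{defn}[Slots]
The \emph{slots} are the distinct points among the $R_j$, $D_j$ and $\tau_i$, and the open intervals between consecutive points. Number them $1,\ldots,q$ from left to right, so $q=O(n+T)$. Slot $t$ has length $\ell_t$ and carbon rate $c_t$, both zero for a point. A \emph{range} $[a,b]$ is a set of slots $\{a,\ldots,b\}$ with $a\leq b$.
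\end{defn}

The points are included so that every window $[R_j,D_j]$, even one of length zero, corresponds to a range $[\alpha_j,\beta_j]$. We have $\beta_1\leq\cdots\leq\beta_n$.

\begin{defn}[Plans]
A \emph{plan} $(x,y)$ specifies the local work $x_j\in\{0,p_j\}$ of each job and the capacity $y_t\in[0,\ell_t]$ bought in each slot. Its cost is $\sum_{j:x_j=0}\kappa_j+\sum_tc_ty_t$. A \emph{packing} spreads the work $x_j$ of each job over the slots $[\alpha_j,\beta_j]$, with at most $y_t$ work in total in slot $t$. A plan is \emph{feasible} if it has a packing.
\end{defn}

Packings ignore precedence. Every feasible schedule gives a feasible plan of the same cost, in which $y_t$ is the busy time in slot $t$.

\subsection{Related Work}

Both theorems below are due to Chen et al.~\cite{CDKR}, and we reuse their rule for timing the cloud jobs. Penn and Raviv~\cite{PR} had solved the edge-only problem for independent jobs as a transportation problem.

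The closest earlier argument is Lawler's algorithm for the weighted number of late jobs~\cite{Lawler}. From it we take the ideas of adding jobs in deadline order, decomposing a schedule into blocks, and indexing a table by weight. Lawler's blocks are busy periods, and his algorithm couples a recurrence for completion times with another for the work done in an interval. Baptiste et al.~\cite{BCDJV} treat equal-length jobs with three coupled recurrences. They select the jobs of a subproblem as we do, by a deadline rank and an interval of release times. Our blocks consist of whole slots and cover the horizon without gaps. This is why one recurrence suffices, and why the carbon rates appear only in its initial values.

The other ingredients are classical, and we prove what we need of them. Condition~\eqref{eq:horn} is a form of Horn's feasibility test~\cite{Horn}. Enforcing precedence by tightened windows and deadline order goes back to B{\l}a\.zewicz~\cite{Bla}; see also~\cite{CSB}. Merging a full slot with its neighbor is familiar from set-union algorithms for unit jobs; see~\cite{GT}. Costs are rounded as for knapsack~\cite{IK}. Our edge-only algorithm is an instance of the polymatroid greedy algorithm~\cite{Edmonds}, which Shakhlevich and Strusevich~\cite{SS} applied to preemptive scheduling with controllable processing times.

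\subsection{Key Results}

We reprove Theorems 3 and 4 of~\cite{CDKR}, in the single-server model above and with no further restriction.

\begin{thm}\label{thm:exact}
In polynomial time one can find an optimal schedule for the edge-only problem, or determine that no feasible schedule exists.
\end{thm}

The main result is the approximation scheme.

\begin{thm}\label{thm:cloud}
Given a feasible instance of the cloud-outsourcing problem and $\varepsilon\in(0,1)$, one can find a feasible schedule of cost at most $(1+\varepsilon)\OPT$ in time polynomial in the binary input length and $1/\varepsilon$.
\end{thm}

With zero carbon rates and no precedence constraints, Theorem~\ref{thm:cloud} is the scheduling result of Pruhs and Woeginger that~\cite{CDKR} invokes. Our argument thus includes a proof of that result. We do not claim a better running time.

\subsection{Organization of the paper}

Section~\ref{sec:fill} turns plans into schedules, and Section~\ref{sec:edge} proves Theorem~\ref{thm:exact}. Section~\ref{sec:cloud} proves Theorem~\ref{thm:cloud} and does not depend on Section~\ref{sec:edge}.

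\section{Greedy scheduling on a single edge server}

Fix a plan $(x,y)$. For a set $K$ of slots, write $y(K)=\sum_{t\in K}y_t$, and let $P(K)$ be the sum of $x_j$ over the jobs with $[\alpha_j,\beta_j]\subseteq K$. A feasible plan clearly satisfies
\begin{equation}\label{eq:horn}
P(K)\leq y(K)\qquad\text{for every range }K.
\end{equation}

\subsection{From plans to schedules}\label{sec:fill}

Call the unused part of $y_t$ the \emph{room} in slot $t$. The procedure \Fill{} handles the jobs in the order $1,\ldots,n$. Job $k$ begins at slot $\alpha_k$ with $x_k$ units of work. It puts as much as fits into its current slot and, if work remains, moves to the next slot and repeats.

Whenever a job moves from $t$ to $t+1$, we glue these two slots together. At any moment, the maximal glued ranges partition the slots, and we call them \emph{blocks}. A job moves on only from a full slot, so \emph{only the last slot of a block can have room}.

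\begin{lem}\label{lem:fill}
If a plan satisfies~\eqref{eq:horn}, then \Fill{} moves no job $k$ beyond $\beta_k$, and so finds a packing. From it we obtain, in polynomial time, a feasible schedule with $A=\{j:x_j>0\}$ that costs no more than the plan.
\end{lem}

\begin{proof}
Suppose that $k$ is the first job to have work left after visiting slot $\beta_k$, and stop at that moment. No job has moved beyond $\beta_k$, so the current block is some $K=[a,\beta_k]$, and all its slots are full. No job has entered $K$ from the left. Hence the work in $K$ and the leftover work of $k$ belong to jobs $j\leq k$ with $\alpha_j\geq a$. Their windows lie in $K$, so $P(K)>y(K)$, a contradiction.

In each slot, run the packed pieces consecutively in order of job number. Let $i\prec j$ both be in $A$, and let $t$ be the last slot used by $i$. Job $j$ is handled after $i$, when slots $\alpha_i,\ldots,t-1$ are full, and $\alpha_j\geq\alpha_i$. So $j$ uses no slot before $t$, and in slot $t$ it comes after $i$. Thus $C_i\leq S_j$.

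For every job $j$, put $\theta_j=\max(\{R_j\}\cup\{C_i:i\in A,\ i\prec j\})$. This lies in $[R_j,D_j]$, because $C_i\leq D_i\leq D_j$ for each such $i$. Execute each $j\notin A$ at time $\theta_j$. By the previous paragraph, $\theta_j\leq S_j$ now holds for all jobs. If $i\prec j$, then $C_i\leq\theta_j$: by definition when $i\in A$, and because $C_i=\theta_i\leq\theta_j$ otherwise. So the schedule is feasible. It is busy for at most $y_t$ time in slot $t$, which gives the cost bound.
\end{proof}

Consequently a plan is feasible exactly when it satisfies~\eqref{eq:horn}, and in both problems it suffices to optimize over feasible plans.

\subsection{Exact edge-only scheduling without flows}\label{sec:edge}

Fix $x=p$ and start with $y=\ell$. If~\eqref{eq:horn} fails, report infeasibility. Otherwise visit the slots in order of nonincreasing rate, and lower each $y_t$ as far as~\eqref{eq:horn} and $y_t\geq0$ allow. There are $O(q^2)$ ranges, so this takes polynomial time.

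\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $(p,z)$ be any feasible plan. Pause the algorithm after any step, and let $X$ be the set of visited slots. The values of $y$ on $X$ are final, and $y=\ell$ elsewhere. We show that $y(X)\leq z(X)$.

Call a range \emph{tight} if equality holds in~\eqref{eq:horn}. Every $t\in X$ with $y_t>0$ lay in a tight range at the end of its visit, and tight ranges stay tight. If two tight ranges $K,K'$ intersect, their union is tight, since
\[
P(K\cup K')\geq P(K)+P(K')-P(K\cap K')\geq y(K)+y(K')-y(K\cap K')=y(K\cup K').
\]
So the maximal tight ranges are disjoint. Each of them satisfies
\[
y(K\cap X)=P(K)-\ell(K\setminus X)\leq z(K\cap X),
\]
and summing gives $y(X)\leq z(X)$.

This applies to $X_\lambda=\{t:c_t>\lambda\}$ for every $\lambda\geq0$. Hence the final plan has cost $\int_0^\infty y(X_\lambda)\,d\lambda\leq\int_0^\infty z(X_\lambda)\,d\lambda=\sum_tc_tz_t$. Lemma~\ref{lem:fill} turns it into an optimal schedule.
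\end{proof}

\section{Direct approximation with cloud outsourcing}\label{sec:cloud}

We pay for jobs and slots with tokens of value $\delta>0$. Placing $u\in\{0,1,2,\ldots\}$ tokens on job $j$, or on slot $t$, gives
\[
x_j(u)=\begin{cases}0&\text{if }u\delta\geq\kappa_j,\\ p_j&\text{otherwise,}\end{cases}
\qquad\qquad
y_t(u)=\begin{cases}\ell_t&\text{if }u\delta\geq c_t\ell_t,\\ u\delta/c_t&\text{otherwise.}\end{cases}
\]
An \emph{allocation} of $w$ tokens in total thus defines a plan of cost at most $w\delta$. We call the allocation feasible if this plan is. Let $w^*$ be the least number of tokens in a feasible allocation, and let $N=n+q$. Rounding each of the $N$ payments of an optimal plan up to a multiple of $\delta$ adds no work and removes no capacity. Therefore
\begin{equation}\label{eq:round}
w^*\delta\leq\OPT+N\delta.
\end{equation}

\subsection{A recurrence for blocks}

Given a bound $W$, we will find a feasible allocation of $w^*$ tokens or detect that $w^*>W$. The \emph{subinstance} $(k,a,b)$ consists of the slots $[a,b]$ and the jobs $j\leq k$ with $\alpha_j\in[a,b]$. For $0\leq w\leq W$ we compute a number $F_k(a,b,w)$. It stands for room that can be left in slot $b$ when the subinstance is given $w$ tokens and its jobs are packed into its slots. The value $-\infty$ means that no packing has been found.

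Set $F_0(t,t,w)=y_t(w)$, and $F_0(a,b,w)=-\infty$ for $a<b$. For $k\geq1$ and $a\leq\alpha_k\leq b\leq\beta_k$, compute in order of increasing $b$
\begin{equation}\label{eq:dp}
G_k(a,b,w)=\max\begin{cases}
F_{k-1}(a,b,w-u)-x_k(u), & 0\leq u\leq w,\\[2pt]
F_{k-1}(m+1,b,w-u)+\min\{0,G_k(a,m,u)\}, & 0\leq u\leq w,\ \alpha_k\leq m<b.
\end{cases}
\end{equation}
A negative value stands for work of job $k$ that is still unpacked. In the first line, job $k$ begins in the block $[a,b]$. In the second, it overflows from $[a,m]$ into the block $[m+1,b]$. Once $G_k$ is computed, discard the entries in which job $k$ is unfinished:
\[
F_k(a,b,w)=\begin{cases}
F_{k-1}(a,b,w)&\text{if }\alpha_k\notin[a,b],\\
G_k(a,b,w)&\text{if this is defined and nonnegative},\\
-\infty&\text{otherwise.}
\end{cases}
\]

Finally, let the \emph{price} of a range $[a,b]$ be the least $w\leq W$ with $F_n(a,b,w)\geq0$, or $\infty$ if there is none. Find a partition of $[1,q]$ into ranges of least total price. This is a shortest path from $0$ to $q$, with an arc from $a-1$ to $b$ for each range. The whole computation takes $O(nq^3W^2)$ arithmetic operations.

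\subsection{Proof of correctness}

We check that every finite entry can be achieved, and that the table does at least as well as \Fill.

\begin{lem}\label{lem:sound}
Let $s$ be a finite entry $F_k(a,b,w)$ or $G_k(a,b,w)$. Tracing back the recurrence gives an allocation of $w$ tokens to the subinstance $(k,a,b)$ and a possibly partial packing of it. If $s\geq0$, the packing is complete and leaves room at least $s$ in slot $b$. If $s<0$, it lacks only $-s$ units of job $k$.
\end{lem}

\begin{proof}
Use induction in the order of computation. The claim is immediate for $F_0$ and for copied entries. A maximizing term of~\eqref{eq:dp} has the form $s'-e$, where $s'\geq0$ is an entry of $F_{k-1}$ and $e\geq0$. For the first line, take the solution of $(k-1,a,b)$ and put $u$ tokens on job $k$. For the second, combine the solutions of $(k,a,m)$ and $(k-1,m+1,b)$. These partition the jobs and slots of $(k,a,b)$, because $\alpha_k\leq m$. In both cases everything is packed except $e$ units of job $k$, and slot $b$ has room at least $s'$. Since $\alpha_k\leq b\leq\beta_k$, we may put $\min\{e,s'\}$ of those units in slot $b$, which proves the claim.
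\end{proof}

\begin{lem}\label{lem:complete}
Run \Fill{} on the plan of a feasible allocation of at most $W$ tokens. Let $[a,b]$ be a block after $k$ jobs, and let $w$ be the number of tokens on the subinstance $(k,a,b)$. Then $F_k(a,b,w)$ is at least the room in slot $b$ at that moment.
\end{lem}

\begin{proof}
Use induction on $k$. For $k=0$ the blocks are single slots and equality holds.

Job $k$ begins in a block $[a,b_1]$ and glues it to zero or more following blocks, which end at $b_2<\cdots<b_h$. All other blocks keep their room, their tokens and their table entries. No job so far has moved beyond $\beta_k$, so $b_h\leq\beta_k$. Before job $k$, the only slots of $[a,b_h]$ that can have room are $b_1,\ldots,b_h$. Let their rooms be $s_1,\ldots,s_h$, and put
\[
g_i=s_1+\cdots+s_i-x_k.
\]
Then $g_i<0$ for $i<h$, and $g_h\geq0$ is the room in slot $b_h$ after job $k$.

Let $w_i$ be the number of tokens on $(k,a,b_i)$, and apply the induction hypothesis to each of the $h$ old blocks. The first line of~\eqref{eq:dp} gives $G_k(a,b_1,w_1)\geq g_1$. For $i=2,\ldots,h$ in turn, the second line with $m=b_{i-1}$ and $u=w_{i-1}$ gives
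\[
G_k(a,b_i,w_i)\geq s_i+\min\{0,g_{i-1}\}=g_i.
\]
As $g_h\geq0$, the last entry is kept, and $F_k(a,b_h,w_h)\geq g_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cloud}]
For any partition of $[1,q]$ into ranges $[a,b]$, the subinstances $(n,a,b)$ partition all the jobs and slots. So by Lemma~\ref{lem:sound}, a partition of finite total price $w$ yields a feasible allocation of $w$ tokens. If $w^*\leq W$, apply Lemma~\ref{lem:complete} to a feasible allocation of $w^*$ tokens: its final blocks form a partition of total price at most $w^*$. Hence the least total price is at most $W$ exactly when $w^*\leq W$, and in that case we obtain a feasible allocation of $w^*$ tokens.

It remains to choose $\delta$ and $W$. If the plan that uses no tokens satisfies~\eqref{eq:horn}, Lemma~\ref{lem:fill} gives a schedule of cost zero. Otherwise this plan, being integral, violates~\eqref{eq:horn} by at least $1$. Every feasible plan must then outsource a job of positive cost or buy at least one unit of time at positive rates, so $\OPT\geq1$.

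We may assume that $1/\varepsilon$ is an integer. Put $W=3N/\varepsilon$. For $L=1,2,4,\ldots$, run the algorithm with $\delta=\varepsilon L/N$, and stop as soon as $w^*\leq W$. If $L\leq\OPT<2L$, then~\eqref{eq:round} gives $w^*\leq2N/\varepsilon+N\leq W$. So we stop with $L\leq\OPT$, and Lemma~\ref{lem:fill} returns a feasible schedule of cost at most
\[
w^*\delta\leq\OPT+\varepsilon L\leq(1+\varepsilon)\OPT.
\]

The plan $x=0$, $y=0$ is feasible, so $\OPT\leq\sum_j\kappa_j$. There are thus at most $1+\log_2\sum_j\kappa_j$ runs, each of $O(nq^3N^2/\varepsilon^2)$ operations. Every finite table entry is a sum of at most $N$ terms of the form $y_t(u)$ or $-p_j$, so all numbers have polynomial length.
\end{proof}

\section{Conclusions}

A single greedy procedure does three things in this proof: it characterizes feasibility, it enforces the precedence constraints, and its blocks supply the states of the dynamic program. The dynamic program is cubic in the number of slots, whereas Lawler's is quadratic in the number of distinct release times. It would be interesting to remove this extra factor while keeping the recurrence as short as~\eqref{eq:dp}.

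\end{document}
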